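\documentclass[preprint,authoryear,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\cd}{\stackrel{d}{\to}}
\newcommand{\cp}{\stackrel{p}{\to}}
\newcommand{\step}[1]{\paragraph{$\diamond$ Step #1}}

\begin{document}
\begin{frontmatter}
\title{Identifying and estimating periodic vector autoregressions\\ driven by stationary noise of unknown spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Least squares theory for periodic vector autoregressive (PVAR) models requires uncorrelated errors. In this article the errors are instead a periodic triangular rescaling of any stationary process with nonsingular innovation variance. We show that a causal PVAR of given order is then identified if and only if a matrix polynomial formed from its parameters has full rank everywhere, including at infinity. The condition does not involve the noise spectrum, and it holds for almost all coefficients when there are $s\ge2$ seasons. Under this condition, and under moment and dependence assumptions that allow long memory at low frequencies, an estimator that equalizes the residual autocovariances across seasons is asymptotically normal at the parametric rate. A consistent variance estimator and Wald tests are given. For Gaussian noise with summable autocovariances and nonsingular spectral density, we obtain the semiparametric efficiency bound and attain it. If the noise is in fact Gaussian and white, not knowing this removes exactly the fraction $1/s$ from each season's diagonal block of the information matrix.
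\end{abstract}
\end{frontmatter}

\section{Introduction}
Series recorded by day, month or quarter often behave differently from one season to the next. Two families of models are widely used for them \citep{HM94}. In the first, the series is standardized season by season and then treated as stationary. Any autocorrelation is allowed, long memory included, but it must be the same in all seasons. The second family consists of periodic autoregressions \citep{Pa78} and their vector versions (PVAR). Here the dynamics vary with the season, but the errors must be white noise.

The asymptotic theory of the second family has advanced by weakening the meaning of white noise. \citet{UD09} studied least squares with independent errors. \citet{FRS11} for univariate models, and \citet{BMU23} for PVAR models, allowed errors that are uncorrelated but dependent; such models are called weak. \citet{DJ24} added constraints across seasons and structural impulse responses, and \citet{BMU24} developed portmanteau tests. All these works keep the errors uncorrelated, for a good reason. Serial correlation makes least squares inconsistent when the regressors are lagged dependent variables \citep{Gr61}. In an ordinary VAR with unrestricted stationary errors no other estimator can help, since every autoregressive filter turns a stationary series into a stationary series. The classical remedies rely on exogenous regressors and parametric error models \citep{Ha74,Sa80}.

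We show that periodicity itself is a remedy. Suppose only that the errors become stationary after an unknown lower triangular rescaling in each season, and that their innovation variance is nonsingular. This model contains both families above. For a causal PVAR of given order, observed over $N$ cycles of $s\ge2$ seasons, we prove three results.
\begin{enumerate}
\item The parameters are identified if and only if a rank condition (R) holds (Theorem~\ref{ident}). This condition is the same for every noise, and it holds for almost all coefficients. If the rescaling is not required to be triangular, (R) still identifies the autoregressive coefficients for generic noise spectra (Theorem~\ref{generic}).
\item Under (R), a minimum distance estimator is asymptotically normal at rate $N^{1/2}$ and its variance can be estimated (Theorems~\ref{clt} and~\ref{variance}). The moment and mixing conditions of \citet{BMU23} suffice, without uncorrelatedness. With a cumulant condition added, the results also hold under long memory at low frequencies, and no memory parameter is estimated.
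\item Under (R), for Gaussian noise with summable autocovariances and nonsingular spectral density, a one-step estimator attains the semiparametric efficiency bound (Theorem~\ref{eff}). At Gaussian white noise, each season's diagonal block of the information is exactly $1-1/s$ times its classical value (Theorem~\ref{price}).
\end{enumerate}

The closest ideas that we know come from signal processing. Condition (R) has the form of the ``no common zeros'' condition of blind multichannel identification \citep{TXK94,XLTK95}, whose algebra goes back to \citet{Fo75}. In that problem several filtered copies of one input are observed. Here there is a single copy, and the channels appear only in its Wold decomposition. \citet{GS97} use cyclic statistics to identify a time-invariant ARMA channel with periodically modulated input, whatever the color of an additive stationary noise. In econometrics, variation across regimes is used for identification by \citet{Ri03} and \citet{MM14}. We know of no earlier identification theorem for a PVAR whose driving noise has an unrestricted spectrum.

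Section~\ref{model} presents the model and Section~\ref{secid} treats identification. The estimator is studied in Section~\ref{secest}, and variance estimation and tests in Section~\ref{secvar}. Section~\ref{seceff} deals with efficiency and contains an explicit example. Section~\ref{concl} concludes. All proofs are in the Appendix.

\section{Periodic vector autoregressive models with stationary noise}\label{model}
Fix $d\ge1$, $p\ge1$ and $s\ge2$. Consider the $d$-dimensional model
\begin{equation}\label{pvar}
Y_t=\sum_{k=1}^p\Phi_k(t)Y_{t-k}+\epsilon_t,\qquad \epsilon_t=M(t)u_t,\qquad t\in\mathbb Z,
\end{equation}
where $\Phi_k(t)$ and $M(t)$ have period $s$. The matrices $M(t)$ belong to the group $\mathcal T$ of lower triangular matrices with positive diagonal. A constant factor can be absorbed in $u_t$, so we set $M(s)=I_d$. The parameter $\theta\in\mathbb R^q$ consists of the free entries of $M(1),\dots,M(s-1)$ and of the vector $\beta$ that stacks $\beta(\nu)=\operatorname{vec}(\Phi_1(\nu),\dots,\Phi_p(\nu))$, $\nu=1,\dots,s$. Throughout, ``stationary'' means second-order stationary, and $\|\cdot\|$ is the Euclidean norm of a vector or matrix.
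\begin{itemize}
\item[\bf (A0):] The process $(u_t)$ is centered and stationary, and its linear innovation has a nonsingular variance matrix.
\end{itemize}
Every weak PVAR fits this description. Indeed, if $(\epsilon_t)$ is uncorrelated with seasonal variances $\Sigma_\epsilon(\nu)=T_\nu T_\nu^\top$, $T_\nu\in\mathcal T$, take $M(\nu)=T_\nu T_s^{-1}$. When $(u_t)$ is correlated, $\beta$ describes how the noise propagates and is no longer a vector of linear prediction coefficients.

It is convenient to write filters and covariances as doubly infinite matrices $X=(X(t,t'))$ with $d\times d$ blocks, which are periodic in the sense that $X(t+s,t'+s)=X(t,t')$. The coefficient of $X$ at lag $k$ is $X_k(t)=X(t,t-k)$, so that $(Xu)_t=\sum_kX_k(t)u_{t-k}$. The periodic matrices with
\[
|X|_1=\sum_{k\in\mathbb Z}\max_t\|X_k(t)\|<\infty
\]
form a Banach algebra $\W$. Products remain absolutely convergent if one factor merely has bounded coefficients.

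We call $X$ \emph{causal} if $X_k=0$ for $k<0$, and \emph{time-invariant} if no $X_k(t)$ depends on $t$. In the latter case we write $X=c(L)$, where $c(z)=\sum_kX_kz^k$ and $L$ is the lag operator. Define
\[
X^+_k(t)=X_k(t+1),\qquad \overline X_k(t)=\frac1s\sum_{\nu=1}^sX_k(\nu),\qquad X^\circ=X-\overline X,\qquad \tau(X)=\sum_{\nu=1}^s\tr X_0(\nu).
\]
Thus $X^\circ$ is the seasonal part of $X$, and $X^\circ=0$ if and only if $X^+=X$. The map $X\mapsto X^+$ respects products and transposes, and $\tau(XX')=\tau(X'X)$. For the inner product $\tau(XX'^\top)=\sum_{\nu,k}\tr\{X_k(\nu)X_k'(\nu)^\top\}$, the matrix $\overline X$ is the orthogonal projection of $X$ on the time-invariant matrices. If $U$ and $U'$ are time-invariant, then $(UXU')^\circ=UX^\circ U'$.

Model \eqref{pvar} reads $AY=u$, where $A=A_\theta$ has the coefficients
\[
A_0(t)=M(t)^{-1},\qquad A_k(t)=-M(t)^{-1}\Phi_k(t),\quad 1\le k\le p,
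\]
and no others.
\begin{itemize}
\item[\bf (A1):] The matrix $A$ has a causal inverse in $\W$, and $Y=A^{-1}u$.
\end{itemize}
This is the usual causality condition: the determinant of the stacked VAR polynomial has no zero in the closed unit disk. Let $\mathcal P$ be the open set of parameters that satisfy it. We write $\theta$ for the true value and $\vartheta$ for a general point of $\mathcal P$. The covariance matrices of $u$ and $Y$ are $F=(\E u_tu_{t'}^\top)$ and $\Gamma=A^{-1}FA^{-\top}$.

Identification needs no further assumption on the noise. For estimation we add the following two.
\begin{itemize}
\item[\bf (A2):] We have $u_t=\sum_{k\in\mathbb Z}\psi_k\eta_{t-k}$, where $(\eta_t)$ is centered and stationary. The stacked process $\eta_n^*=(\eta_{ns+1}^\top,\dots,\eta_{ns+s}^\top)^\top$ is strictly stationary, with strong mixing coefficients $\alpha^*(k)$. For some $\kappa>0$,
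\[
\E\|\eta_n^*\|^{4+2\kappa}<\infty,\qquad \sum_{k\ge0}\alpha^*(k)^{\kappa/(2+\kappa)}<\infty .
\]
\item[\bf (A3):] One of the following holds.
\begin{itemize}
\item[(a)] $\sum_k\|\psi_k\|<\infty$.
\item[(b)] $\sum_k\|\psi_k\|^2<\infty$; the function $\sum_k\psi_ke^{-ik\lambda}$ is essentially bounded on $\lambda_0\le|\lambda|\le\pi$ for some $0<\lambda_0<\pi/s$; and, for all $t$ and all components,
\[
\sum_{k_1,k_2,k_3}|\cum(\eta_{i_0,t},\eta_{i_1,t+k_1},\eta_{i_2,t+k_2},\eta_{i_3,t+k_3})|<\infty .
\]
\end{itemize}
\end{itemize}
With $u=\eta$, these are the moment and mixing conditions of \citet{BMU23}. Case (b) leaves the transfer function unrestricted near frequency zero, apart from square integrability. It covers fractionally integrated VARMA filters with any memory parameters in $(-1/2,1/2)$.

\section{Identification of the parameters}\label{secid}
The process $Y$ satisfies \eqref{pvar} and (A0) with parameter $\vartheta\in\mathcal P$ exactly when $A_\vartheta Y$ is stationary (see Lemma~\ref{rigid}). Equivalently, $\vartheta$ is a zero of
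\[
g(\vartheta)=(A_\vartheta\Gamma A_\vartheta^\top)^\circ .
\]
The partial derivatives of $g$ at $\theta$ are
\begin{equation}\label{jac}
J_i=(C_iF+FC_i^\top)^\circ,\qquad C_i=\frac{\partial A_\theta}{\partial\theta_i}A^{-1},\qquad i=1,\dots,q,
\end{equation}
where the subscript $i$ labels a coordinate of $\theta$ and not a lag. Reading $A$ by columns, define
\[
a_\nu(z)=\sum_{k=0}^pA_k(\nu+k)z^k=M(\nu)^{-1}-\sum_{k=1}^pM(\nu+k)^{-1}\Phi_k(\nu+k)z^k .
\]
This polynomial records how an observation made in season $\nu$ enters the current equation and the next $p$ equations. Let $a(z)=[a_1(z),\dots,a_s(z)]$, a $d\times ds$ matrix.
\begin{itemize}
\item[\bf (R):] The matrix $a(z)$ has rank $d$ for every $z\in\mathbb C$, and its coefficient of $z^p$ has rank $d$.
\end{itemize}

\begin{theorem}\label{ident}
Under (A0) and (A1), the following statements are equivalent.
\begin{itemize}
\item[(i)] Condition (R) holds.
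\item[(ii)] The only $\vartheta\in\mathcal P$ for which $A_\vartheta Y$ is stationary is $\theta$.
\item[(iii)] The matrices $J_1,\dots,J_q$ are linearly independent.
\end{itemize}
If (R) fails, the same process $Y$ satisfies \eqref{pvar}, (A0) and (A1) for a whole segment of values of $\beta$ through the true one, with the same matrices $M(\nu)$.
\end{theorem}

\begin{remark}
For any given $M(1),\dots,M(s)$, condition (R) holds for almost every $\beta$. It is enough that $\det a_1$ and $\det a_2$ have degree $dp$ and no common root. Since $a_1$ and $a_2$ depend on disjoint sets of coordinates of $\beta$, this fails only on a proper algebraic subset. With a single season, (R) could never hold.
\end{remark}

\begin{remark}\label{scalar}
If $d=p=1$, put $\varphi_\nu=\Phi_1(\nu)M(\nu-1)/M(\nu)$. Then $a_\nu(z)$ is proportional to $1-\varphi_{\nu+1}z$. The model is therefore identified if and only if the $\varphi_\nu$ are not all equal.
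\end{remark}

\begin{remark}
To see the mechanism, suppose that a causal filter $\pi(L)$ whitens $u$. Then $\pi(L)A$ whitens $Y$, and its columns are $\pi(z)a_1(z),\dots,\pi(z)a_s(z)$. The noise contributes a left factor common to all seasons, and (R) says that the autoregression contributes none. Theorem~\ref{ident} does not require such a filter, or even a spectral density, to exist.
\end{remark}

Triangular scale matrices include separate seasonal scales for each component, and they are no restriction when the noise is white. For correlated noise they are a restriction. The next result removes it for generic spectra. Let $\mathcal E_r$ be the finite-dimensional space of symmetric time-invariant matrices whose coefficients vanish at lags $|k|>r$.

\begin{theorem}\label{generic}
Let $M(1),\dots,M(s)$ be arbitrary invertible matrices, and assume (A1) and (R). Fix $r>s^2d^2(p+1)$ and the covariance matrix $F^0$ of any stationary process. There is a Lebesgue null set $\mathcal N\subset\mathcal E_r$ with the following property. If $u$ has covariance matrix $F^0+E$ with $E\in\mathcal E_r\setminus\mathcal N$, then all causal representations \eqref{pvar} of $Y$ with invertible scale matrices and stationary noise have the same $\beta$.
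\end{theorem}

\section{A minimum distance estimator}\label{secest}
We return to $M(\nu)\in\mathcal T$ and observe $Y_{1-p},\dots,Y_{Ns}$. Theorem~\ref{ident} suggests choosing $\vartheta$ so that the residuals $u_t(\vartheta)=(A_\vartheta Y)_t$ have the same autocovariances in all seasons.

Let $P_n(\vartheta)$ be the symmetric periodic matrix whose coefficient at lag $h\ge0$ and season $\nu\in\{1,\dots,s\}$ is $u_{ns+\nu}(\vartheta)u_{ns+\nu-h}(\vartheta)^\top$. Put $Z_n(\vartheta)=P_n(\vartheta)^\circ$, so that $\E Z_n(\vartheta)=g(\vartheta)$. Let $z_n(\vartheta)$ be $Z_n(\vartheta)$ with its coefficients at lags $|h|>ns$ replaced by zero. It can be computed from the data for $0\le n<N$.

Fix weights $w_h>0$ with $\sum_{h\ge0}w_h<\infty$. Let $\mathbb H$ be the Hilbert space of symmetric periodic matrices defined by the norm
\[
\|X\|_w^2=\sum_{h\ge0}w_h\sum_{\nu=1}^s\|X_h(\nu)\|^2 .
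\]
Given a compact set $\mathcal K\subset\mathcal P$ that contains $\theta$ in its interior, let $\hat\theta$ be any measurable solution of
\begin{equation}\label{md}
\hat\theta\in\operatorname*{arg\,min}_{\vartheta\in\mathcal K}\|\hat g(\vartheta)\|_w^2,\qquad \hat g(\vartheta)=\frac1N\sum_{n=0}^{N-1}z_n(\vartheta).
\end{equation}
Write $J:\mathbb R^q\to\mathbb H$ for the map $x\mapsto\sum_ix_iJ_i$ and $J^*$ for its adjoint. Under (R), $J^*J$ is invertible by Theorem~\ref{ident}. Put $Z_n=Z_n(\theta)$ and $\xi_n=-(J^*J)^{-1}J^*Z_n$.

\begin{theorem}\label{clt}
Under (A0)--(A3) and (R), the limit $\Xi=\lim_N\var(N^{-1/2}\sum_{n=0}^{N-1}\xi_n)$ exists, and
\[
N^{1/2}(\hat\theta-\theta)=N^{-1/2}\sum_{n=0}^{N-1}\xi_n+o_{\mathbb P}(1)\cd N_q(0,\Xi).
\]
\end{theorem}

\begin{remark}
For Gaussian fractional noise with memory parameter above $1/4$, sample autocovariances converge more slowly than $N^{-1/2}$ and have non-normal limits. \citet{Ho96} showed that differences between lags behave better. Here differences between seasons play that role. They involve only pairs of frequencies whose sum is a nonzero seasonal frequency, and two frequencies in $(-\pi/s,\pi/s)$ cannot form such a pair.
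\end{remark}

\begin{remark}
Condition (R) cannot be dropped for any estimator. When it fails, the alternative noises constructed in the proof of Theorem~\ref{ident} are summable time-invariant filters of $u$. They satisfy (A2) and (A3) whenever $u$ does.
\end{remark}

\section{Estimating the asymptotic variance matrix and testing linear restrictions}\label{secvar}
Let $\hat J$ be the derivative of $\hat g$ at $\hat\theta$, and let $\hat\xi_n=-(\hat J^*\hat J)^{-1}\hat J^*z_n(\hat\theta)$. We use non-overlapping blocks, as in \citet{Ca86}. For a block length $m$ and $B=\lfloor N/m\rfloor$, put
\[
\hat\Xi=\frac1{Bm}\sum_{b=1}^B\Bigg(\sum_{n=(b-1)m}^{bm-1}\hat\xi_n\Bigg)\Bigg(\sum_{n=(b-1)m}^{bm-1}\hat\xi_n\Bigg)^{\!\top}.
\]

\begin{theorem}\label{variance}
Under the assumptions of Theorem~\ref{clt}, $\hat\Xi\cp\Xi$ whenever $m\to\infty$ and $m/N\to0$. If moreover $R_0\theta=r_0$, where $R_0$ is $q_0\times q$ and $R_0\Xi R_0^\top$ is nonsingular, then
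\[
N(R_0\hat\theta-r_0)^\top(R_0\hat\Xi R_0^\top)^{-1}(R_0\hat\theta-r_0)\cd\chi^2_{q_0}.
\]
\end{theorem}
The statistic and its critical value are the same in cases (a) and (b) of (A3). The user need not decide whether the noise has short or long memory.

\section{Efficient estimation}\label{seceff}
\subsection{The information bound and a one-step estimator}
In this section we assume (A3a) and that the spectral density of $u$ is nonsingular at every frequency. Then $F\in\W$, and $F^{-1}$ and $F^{\pm1/2}$ belong to $\W$ by the Wiener--L\'evy theorem. Define
\[
Q_i=\tfrac12F^{-1}J_iF^{-1},\qquad \I=\big(\tau(Q_iJ_j)\big)_{1\le i,j\le q}.
\]
We have $x^\top\I x=\frac12\tau(XX^\top)$ with $X=F^{-1/2}(Jx)F^{-1/2}$. By Theorem~\ref{ident}, $\I$ is nonsingular exactly when (R) holds.

Let $\hat F$ be the symmetric time-invariant matrix with coefficients
\[
\hat F_h=\frac1{Ns}\sum_{t=h+1}^{Ns}u_t(\hat\theta)u_{t-h}(\hat\theta)^\top\quad(0\le h\le H),\qquad \hat F_h=0\quad(h>H).
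\]
Obtain $\hat Q_i$ and $\hat\I$ by substituting $(\hat\theta,\hat F)$ for $(\theta,F)$ in \eqref{jac} and in the definitions of $Q_i$ and $\I$. The one-step estimator is
\[
\tilde\theta=\hat\theta-\hat\I^{-1}\big(\tau\{\hat Q_i\,\hat g(\hat\theta)\}\big)_{1\le i\le q},
\]
with $\tilde\theta=\hat\theta$ if one of the inverses does not exist.

For $x\in\mathbb R^q$ and a symmetric time-invariant $E\in\W$, let $\mathbb P_{N,x,E}$ be the law of the sample when the parameter is $\theta+N^{-1/2}x$ and the noise is Gaussian with covariance matrix $F+N^{-1/2}E$. This law is defined for all large $N$.

\begin{theorem}\label{eff}
Assume (A0)--(A2), (A3a) and (R), and let the spectral density of $u$ be nonsingular everywhere. Let $H\to\infty$ and $H^3/N\to0$. Then $N^{1/2}(\tilde\theta-\theta)$ has a centered normal limit. If $u$ is Gaussian, two further statements hold.
\begin{itemize}
\item[(i)] Under $\mathbb P_{N,x,E}$, we have $N^{1/2}(\tilde\theta-\theta)-x\cd N_q(0,\I^{-1})$ for every $(x,E)$.
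\item[(ii)] For every sequence of estimators $T_N$ and every loss $\ell\ge0$ with closed, convex and symmetric sublevel sets,
\[
\sup_{\mathcal S}\liminf_{N\to\infty}\max_{(x,E)\in\mathcal S}\E_{N,x,E}\,\ell\{N^{1/2}(T_N-\theta)-x\}\ge\int\ell\,dN_q(0,\I^{-1}),
\]
where the supremum is over finite sets $\mathcal S$.
\end{itemize}
\end{theorem}

\subsection{The cost of not assuming white noise}
Suppose that $u$ is Gaussian white noise. If this is known, least squares is efficient. Its asymptotic variance $\Theta_S$ is block diagonal, with blocks $\Theta_S(\nu)=\Omega(\nu)^{-1}\otimes\Sigma_\epsilon(\nu)$, where $\Omega(\nu)$ is the variance of $(Y_{\nu-1}^\top,\dots,Y_{\nu-p}^\top)^\top$ \citep{UD09}.

\begin{theorem}\label{price}
Let $u$ be Gaussian white noise, and assume (A0) and (A1). Then $\I$ is block diagonal between $\beta$ and the scale parameters. Its $\beta$-block $\I_\beta$ satisfies $\I_\beta\le\Theta_S^{-1}$, and the diagonal block of $\I_\beta$ for season $\nu$ equals
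\[
\Big(1-\frac1s\Big)\Theta_S(\nu)^{-1}.
\]
If (R) holds and $\varrho>0$ is the smallest eigenvalue of $\Theta_S^{1/2}\I_\beta\Theta_S^{1/2}$, the asymptotic variance $V(\nu)$ of $\tilde\beta(\nu)$ satisfies
\[
\Big(1+\frac1{s-1}\Big)\Theta_S(\nu)\le V(\nu)\le\Big(1+\frac1{s\varrho}\Big)\Theta_S(\nu).
\]
\end{theorem}
In particular, $\tr(I-\Theta_S\I_\beta)=d^2p$. Measured by this trace, the entire unknown spectrum costs the information of one season out of $s$, at every parameter value. The number $\varrho$ is small when this loss removes almost all the information in some direction.

\subsection{Example of analytic computation}
Let $d=p=1$, with $\varphi_\nu$ as in Remark~\ref{scalar}. Least squares can be far from the truth: if $s=2$, $M\equiv1$ and $\Phi_1(1)=0$, its estimate of $\Phi_1(2)$ converges to $\Phi_1(2)+\operatorname{corr}(u_t,u_{t-1})$. We now compute the cost of avoiding this bias when the noise is actually Gaussian and white.

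Let $v_\nu\in\ell^2$ be the vector $(1,\varphi_{\nu-1},\varphi_{\nu-1}\varphi_{\nu-2},\dots)$ divided by its norm. Formula \eqref{gram} of the Appendix gives
\[
\Theta_S^{1/2}\I_\beta\Theta_S^{1/2}=I_s-s^{-1}\big(v_\nu^\top v_{\nu'}\big)_{\nu,\nu'}.
\]
For $s=2$ we have $v_1^\top v_2=(1+\varphi_1\varphi_2)\{(1+\varphi_1^2)(1+\varphi_2^2)\}^{-1/2}$, so that
\[
\frac{V(\nu)}{\Theta_S(\nu)}=\frac{2(1+\varphi_1^2)(1+\varphi_2^2)}{(\varphi_1-\varphi_2)^2}.
\]
The first component of the example in \citet{BMU23} has coefficients $0.3$ and $-0.7$ and error variances $1.5$ and $1$. For these values the ratio is about $3.03$.

For general $s$, suppose that $|\varphi_\nu|\le b<1$, and let $\sigma_\varphi^2>0$ be the variance of $\varphi_\nu$ when $\nu$ is uniform on the seasons. The operator $s^{-1}\sum_\nu v_\nu v_\nu^\top$ has trace one and largest eigenvalue $1-\varrho$. Hence $\varrho$ is at least its second eigenvalue, and thus at least the smaller eigenvalue of its leading $2\times2$ block. That block dominates $(1-b^2)s^{-1}\sum_\nu(1,\varphi_\nu)^\top(1,\varphi_\nu)$. Bounding the smaller eigenvalue below by the determinant over the trace, we get
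\[
\frac{V(\nu)}{\Theta_S(\nu)}\le1+\frac{1+b^2}{s(1-b^2)\sigma_\varphi^2}.
\]
For fixed $b$ and $\sigma_\varphi^2$, the relative increase in variance is of order $1/s$.

\section{Conclusions}\label{concl}
In a periodic autoregression, uncorrelatedness of the errors can be replaced by their stationarity after a seasonal triangular rescaling. Condition (R) describes exactly when this is possible. Under (R) and (A0)--(A3), the parametric rate and Wald inference are retained, even with long memory.

The asymptotic results are not uniform near parameters where (R) fails. Such parameters include models whose order is overstated in all seasons and models with no periodic variation, so the Wald test does not cover those null hypotheses. The estimation theory uses triangular scale matrices, and efficiency is proved only for Gaussian noise with short memory. The criterion \eqref{md} is not convex in general, and its finite-sample behavior remains to be studied.

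\appendix
\section{Proofs of the main results}
The letter $K$ denotes finite constants, and $\|\cdot\|_r$ is the $L^r$ norm of a random vector or matrix.

\subsection{Proof of Theorem \ref{ident}}
\step{1: filters that preserve stationarity}
\begin{lemma}\label{rigid}
Let $u$ satisfy (A0). Let $C\in\W$ be causal, with a causal inverse in $\W$ and with $C_0(t)\in\mathcal T$ for all $t$. If $v=Cu$ is stationary, then $v$ satisfies (A0) and $C$ is time-invariant. If $v$ has the same covariances as $u$, then $C=I$.
\end{lemma}
\begin{proof}
Write the linear innovation of $u$ as $\Psi_0e_t$, with $\Psi_0\in\mathcal T$ and $\var e_t=I_d$. By stationarity, $\Psi_k=\E u_te_{t-k}^\top$ does not depend on $t$ and is determined by the covariances of $u$. It vanishes for $k<0$.

Since $C$ and $C^{-1}$ are causal, $u$ and $v$ have the same closed linear past at every date. The innovation of $v$ is therefore $C_0(t)\Psi_0e_t$. Its variance is nonsingular, and it is constant because $v$ is stationary. By uniqueness of the Cholesky factor, $C_0(t)\Psi_0\in\mathcal T$ is constant. Thus $e$ is also the normalized innovation of $v$, and $\Psi'_k=\E v_te_{t-k}^\top$ does not depend on $t$. Now
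\[
\Psi_k'=\sum_{j=0}^kC_j(t)\Psi_{k-j},\qquad k\ge0.
\]
Hence $\sum_jC_j(t)z^j=\Psi'(z)\Psi(z)^{-1}$ as formal power series, for every $t$. If the covariances of $u$ and $v$ agree, then $\Psi'=\Psi$.
\end{proof}

\step{2: common left factors}
For a causal $X$, call $\sum_kX_k(\nu+k)z^k$, $\nu=1,\dots,s$, its columns. They determine $X$. For a causal $c(L)$ we have $(c(L)A)_k(\nu+k)=\sum_jc_jA_{k-j}(\nu+k-j)$, so the columns of $c(L)A$ are $c(z)a_\nu(z)$. The next lemma is a standard property of minimal bases \citep{Fo75}.
\begin{lemma}\label{factor}
Assume (R). If $c(z)$ is a $d\times d$ formal power series and $c(z)a(z)$ is a polynomial of degree at most $p$, then $c$ is constant.
\end{lemma}
\begin{proof}
Since $a_1(0)$ is invertible, $c=(ca_1)a_1^{-1}$ is rational. At each $z_0\in\mathbb C$ some $d\times d$ submatrix of $a(z_0)$ is invertible, so $c$ has no pole at $z_0$. Thus $c$ is a polynomial. If its degree is $r\ge1$, the coefficient of $z^{p+r}$ in $ca$ is $c_r$ times a matrix of rank $d$. This coefficient is nonzero, a contradiction.
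\end{proof}

\step{3: (i) implies (ii)}
Let $A_\vartheta Y$ be stationary. Lemma~\ref{rigid} applies to $C=A_\vartheta A^{-1}$ and gives $A_\vartheta=c(L)A$. By Lemma~\ref{factor}, $c$ is constant. The normalization $M(s)=I_d$ gives $c=I_d$, so $\vartheta=\theta$.

\step{4: (i) implies (iii)}
Suppose that $\sum_ix_iJ_i=0$. Put $\dot A=\sum_ix_i\,\partial A_\theta/\partial\theta_i$ and $C=\dot AA^{-1}$. Then $CF+FC^\top$ is time-invariant, so $D=C^+-C$ satisfies $DF=-FD^\top$. It follows that $D^kF=F(-D^\top)^k$ for all $k$, and hence
\[
e^{yD}F(e^{yD})^\top=F,\qquad y\in\mathbb R .
\]
The matrix $e^{yD}\in\W$ is causal, with causal inverse $e^{-yD}$. Its coefficient at lag zero is $e^{yD_0(t)}$, which lies in $\mathcal T$ because $D_0(t)$ is lower triangular. The last assertion of Lemma~\ref{rigid} gives $e^{yD}=I$ for all $y$. So $D=0$ and $\dot A=c(L)A$. By Lemma~\ref{factor}, $c$ is constant, and $\dot A_0(s)=0$ forces $c=0$. Thus $\dot A=0$, which implies $x=0$.

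\step{5: the case where (R) fails}
We construct a real power series $c\ne0$ such that $c(0)=0$ and $ca$ is a polynomial of degree at most $p$. If the coefficient of $z^p$ in $a$ has a real left null vector $v\ne0$, take $c(z)=zvv^\top$. Otherwise $v^\top a(z_0)=0$ for some $z_0\in\mathbb C$ and some nonzero $v\in\mathbb C^d$, and necessarily $z_0\ne0$. In that case let $c$ be the coefficientwise real part of $\bar vv^\top z/(1-z/z_0)$. Its coefficient of $z$ has trace $\|v\|^2$, so $c\ne0$. The product $ca$ has the required form because $1-z/z_0$ divides $v^\top a(z)$ and $a$ is real.

Let $\dot A$ be the causal matrix with columns $c(z)a_\nu(z)$. It is nonzero and has coefficients only at lags $1,\dots,p$. Moreover $c(L)=\dot AA^{-1}\in\W$. For small real $y$ we have $A+y\dot A=A_{\theta+yx}$ with $\theta+yx\in\mathcal P$, where $x\ne0$ has zero scale components. The process $(A+y\dot A)Y=u+yc(L)u$ is stationary, and it satisfies (A0) by Lemma~\ref{rigid}. So $g$ vanishes on a segment through $\theta$, and both (ii) and (iii) fail.\qed

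\subsection{Proof of Theorem \ref{generic}}
Put $n_0=sd^2(p+1)$. Consider the matrices $A'$ with coefficients at lags $0,\dots,p$ that have a causal inverse in $\W$ and whose autoregressive coefficients $-A_0'(t)^{-1}A_k'(t)$ differ from those of $A$. They form an open set $\mathcal A\subset\mathbb R^{n_0}$. For $A'\in\mathcal A$ put $C=A'A^{-1}$ and $\Lambda_{A'}(E)=(CEC^\top)^\circ$. We must show that
\[
\mathcal N=\{E\in\mathcal E_r:\Lambda_{A'}(F^0+E)=0\text{ for some }A'\in\mathcal A\}
\]
is a null set.

\step{1: $\Lambda_{A'}$ does not vanish on $\mathcal E_1$}
Suppose that it does. Then $D=C^{-1}C^+$ satisfies $DED^\top=E$ for all $E\in\mathcal E_1$. Taking $E=I$ shows that $D^\top=D^{-1}$ is causal. So $D$ has coefficients only at lag zero, and they are orthogonal. At lag one we get $D_0(t)E_1D_0(t-1)^\top=E_1$ for every $d\times d$ matrix $E_1$. Hence $D_0(t)$ is constant and commutes with all matrices, which gives $D=\pm I$.

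If $D=I$, then $C$ is time-invariant. If $D=-I$, then $s$ is even and $C$ becomes time-invariant after row $t$ is multiplied by $(-1)^t$. In both cases Lemma~\ref{factor} gives $A_k'(t)=(\pm1)^tcA_k(t)$ for a constant invertible matrix $c$. This contradicts $A'\in\mathcal A$.

\step{2: a dimension count}
Choose $E\in\mathcal E_1$ with $\Lambda_{A'}(E)\ne0$. The matrix $U=L^s+L^{-s}$ commutes with all periodic matrices. For $0\le j\le n_0$ we therefore have $U^jE\in\mathcal E_r$ and $\Lambda_{A'}(U^jE)=U^j\Lambda_{A'}(E)$. These $n_0+1$ matrices are linearly independent. Indeed, for $X\in\W$, multiplication by $U$ multiplies each continuous function $\sum_kX_k(t)e^{ik\lambda}$ by $2\cos s\lambda$. So $\Lambda_{A'}$ has rank at least $n_0+1$ on $\mathcal E_r$.

Each scalar entry of $\Lambda_{A'}(F^0+E)$ is a polynomial in $(A',E)$ that is affine in $E$. Every point of $\mathcal A$ thus has a neighborhood $\mathcal V$ such that some $n_0+1$ entries define a submersion on $\mathcal V\times\mathcal E_r$. Their common zero set is empty or a manifold of dimension $\dim\mathcal E_r-1$. Its projection on $\mathcal E_r$ is null. Countably many such neighborhoods cover $\mathcal A$, so $\mathcal N$ is null.\qed

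\subsection{Proof of Theorem \ref{clt}}
We use two classical results. The inequality of \citet{Da68} states that $|\cov(X,X')|\le K\alpha^{1-1/r-1/r'}\|X\|_r\|X'\|_{r'}$ when $1/r+1/r'<1$, where $\alpha$ is the mixing coefficient between $X$ and $X'$. The theorem of \citet{Ib62} concerns a centered strictly stationary sequence with $2+\kappa$ moments whose mixing coefficients have summable powers of order $\kappa/(2+\kappa)$. It states that the variances of the normalized sums converge, and that these sums converge in law to the corresponding centered normal distribution.

Let $Z_{n,h}$ be the vector that stacks the $s$ coefficients of $Z_n$ at lag $h\ge0$. Define $Z_{n,h}^{(r)}$ in the same way from the noise $\sum_k\psi_k^{(r)}\eta_{t-k}$, where $\psi_k^{(r)}=(1-|k|/r)_+\psi_k$. All these vectors are centered. For a centered strictly stationary sequence $\zeta$, put
\[
[\zeta]=\sup_{m\ge1}m^{-1/2}\Big\|\sum_{n=0}^{m-1}\zeta_n\Big\|_2 .
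\]

\step{1: a variance bound that is uniform in the lag}
\begin{lemma}\label{bound}
Under (A2) and (A3), $\sup_t\|u_t\|_4<\infty$,
\[
\sup_h[Z_{\cdot,h}]<\infty,\qquad \lim_{r\to\infty}\sup_h[Z_{\cdot,h}-Z^{(r)}_{\cdot,h}]=0 .
\]
Under (A3a) we also have, for all $h$ and all finite $T\subset\mathbb Z$,
\begin{equation}\label{short}
\Big\|\sum_{t\in T}(u_tu_{t-h}^\top-F_h)\Big\|_2\le K|T|^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
The function $t\mapsto1\{t\equiv\nu \bmod s\}-1/s$ is a linear combination of the functions $e^{i\omega t}$ with $\omega=2\pi j/s$, $1\le j<s$. It is therefore enough to study
\[
S(b,c)=m^{-1/2}\sum_{t=1}^{ms}e^{i\omega t}x_ty_{t-h},\qquad x_t=\sum_kb_k\eta_{t-k},\quad y_t=\sum_kc_k\eta_{t-k},
\]
for row filters $b$ and $c$. This variable is centered. For rows $b,c$ of $\psi$ we must bound $S(b,c)$ in $L^2$ and show that
\begin{equation}\label{split}
S(b,c)-S(b^{(r)},c^{(r)})=S(b-b^{(r)},c)+S(b^{(r)},c-c^{(r)})
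\end{equation}
tends to zero in $L^2$, both uniformly in $m$ and $h$.

Put $\delta_k=\alpha^*(\lfloor k/s\rfloor)^{\kappa/(2+\kappa)}$, a summable nonincreasing sequence. Davydov's inequality gives $\|\E\eta_t\eta_{t-k}^\top\|\le K\delta_k$, so $\eta$ has a bounded spectral density.

\emph{Case (a).} For $h,k\ge0$,
\[
|\cov(\eta_{i,t}\eta_{j,t-h},\,\eta_{i,t-k}\eta_{j,t-k-h})|\le
\begin{cases}K\delta_{k-h},&k\ge h,\\ K\delta_k,&k<h.\end{cases}
\]
The first bound is Davydov's inequality with $r=r'=2+\kappa$. For the second, separate the centered factor $\eta_{i,t}$ from the other three, with $r=4+2\kappa$ and $r'=r/3$, and note that the product of the two means is at most $K\delta_h\le K\delta_k$ in modulus. The sum of these bounds over $k$ is bounded uniformly in $h$. So a sum of $|T|$ centered products at a common lag, with weights of modulus one, has $L^2$ norm at most $K|T|^{1/2}$. Minkowski's inequality now gives \eqref{short} and
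\[
\|S(b,c)\|_2\le K\sum_k\|b_k\|\sum_k\|c_k\|.
\]
Since $\psi^{(r)}\to\psi$ in $\ell^1$, the claims follow.

\emph{Case (b).} Write $|b|_2^2=\sum_k\|b_k\|^2$ and $f_b(\lambda)=\|\sum_kb_ke^{-ik\lambda}\|^2$. Let $\chi(k_1,k_2,k_3)$ be the largest modulus, over seasons and components, of the cumulants in (A3b). It is summable. For finite filters, the Cauchy--Schwarz inequality in $t'$ and then in $t_0$ gives
\begin{align*}
\sum_{t'}|\cum(x_t,y_{t-h},x_{t'},y_{t'-h})|
&\le K\sum_{k_1,k_2,k_3}\chi(k_1,k_2,k_3)\sum_{t_0}\|b_{t-t_0}\|\|c_{t-h-t_0-k_1}\|\sum_{t'}\|b_{t'-t_0-k_2}\|\|c_{t'-h-t_0-k_3}\|\\
&\le K|b|_2^2|c|_2^2 .
\end{align*}
In particular $\|x_t\|_4\le K|b|_2$. Square summable filters of $\eta$ therefore converge in $L^4$, and both bounds extend to them.

Expand $\E|S(b,c)|^2$ into this cumulant term and two terms that are products of covariances. The spectral densities of $x$ and $y$ are at most $Kf_b$ and $Kf_c$, and their cross-spectral density has modulus at most $K(f_bf_c)^{1/2}$. Also
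\[
2\{f_b(\lambda)f_c(\lambda)f_b(\mu)f_c(\mu)\}^{1/2}\le f_b(\lambda)f_c(\mu)+f_b(\mu)f_c(\lambda).
\]
With $\mathcal F_m(\lambda)=m^{-1}|\sum_{t=1}^{ms}e^{it\lambda}|^2$, we obtain
\[
\E|S(b,c)|^2\le K|b|_2^2|c|_2^2+K\int_{-\pi}^\pi\!\int_{-\pi}^\pi f_b(\lambda)f_c(\mu)\mathcal F_m(\lambda+\mu+\omega)\,d\lambda\,d\mu .
\]
Fix $\lambda_1\in(\lambda_0,\pi/s)$ and let $O=\{\lambda_1<|\lambda|\le\pi\}$. If neither $\lambda$ nor $\mu$ is in $O$, the distance from $\lambda+\mu+\omega$ to $2\pi\mathbb Z$ is at least $2\pi/s-2\lambda_1>0$. On that region $\mathcal F_m(\lambda+\mu+\omega)\le K$. Since $\int_{-\pi}^\pi\mathcal F_m=2\pi s$, it follows that
\begin{equation}\label{conv}
\E|S(b,c)|^2\le K\big\{|b|_2^2|c|_2^2+\|(f_b1_O)*f_c\|_\infty+\|f_b*(f_c1_O)\|_\infty\big\},
\end{equation}
where $*$ is convolution on the circle. The right side does not involve $m$ or $h$. It is finite for rows of $\psi$, because each convolution pairs a bounded function with an integrable one.

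The transfer functions of $\psi^{(r)}$ are the Fej\'er means of that of $\psi$, so they converge to it in $L^2$. They are uniformly bounded on $O$, because the Fej\'er kernels are uniformly bounded at distance at least $\lambda_1-\lambda_0$ from zero. Next, suppose that $\phi_r\to\phi$ and $\phi_r'\to\phi'$ in $L^1$, with $\phi_r$ uniformly bounded. For every $y>0$,
\[
\|\phi_r*\phi_r'-\phi*\phi'\|_\infty\le K\|\phi_r'-\phi'\|_{L^1}+y\|\phi_r-\phi\|_{L^1}+K\|\phi'1\{|\phi'|>y\}\|_{L^1},
\]
so the left side tends to zero. Apply \eqref{conv} and this fact to the two terms of \eqref{split}. In each convolution one of the two limits is zero, which completes the proof.
\end{proof}

\step{2: limit theorems for the seasonal contrasts}
\begin{lemma}\label{limit}
Assume (A2) and (A3). Let $\zeta_n=\sum_{h\ge0}G_hZ_{n,h}$, where the $G_h$ are fixed matrices with $\sum_h\|G_h\|<\infty$. Put $T_b=m^{-1/2}\sum_{n=(b-1)m}^{bm-1}\zeta_n$. As $m\to\infty$, $\var T_1$ has a limit $\Xi_\zeta$ and $T_1\cd N(0,\Xi_\zeta)$. If also $B\to\infty$, then $B^{-1}\sum_{b=1}^BT_bT_b^\top\to\Xi_\zeta$ in $L^1$.
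\end{lemma}
\begin{proof}
First replace $\zeta_n$ by $\zeta_n^{(r)}=\sum_{h\le r}G_hZ^{(r)}_{n,h}$. This is a centered function of finitely many $\eta^*_{n+j}$, with $2+\kappa$ moments. Ibragimov's theorem gives the first two claims. Together they imply that $\|T_1\|^2$ is uniformly integrable as $m\to\infty$.

For fixed $y$, consider the entries of $T_bT_b^\top1\{\|T_b\|\le y\}$. They are bounded, and by mixing their covariances tend to zero uniformly over pairs of nonadjacent blocks. So the variance of their average over $b$ tends to zero. Uniform integrability allows us to let $y\to\infty$, which proves the third claim for $\zeta^{(r)}$.

By Lemma~\ref{bound}, $[\zeta-\zeta^{(r)}]\to0$. Passing from $\zeta^{(r)}$ to $\zeta$ changes $T_b$ by at most $[\zeta-\zeta^{(r)}]$ in $L^2$, and changes $T_bT_b^\top$ by at most $K[\zeta-\zeta^{(r)}]$ in $L^1$. These bounds are uniform in $m$ and $b$, so all three claims pass to the limit.
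\end{proof}

\step{3: consistency}
The matrix $Z_n(\vartheta)$ is quadratic in the finitely many entries of the coefficients of $A_\vartheta$. Thus
\begin{equation}\label{poly}
Z_n(\vartheta)=\sum_{l=1}^{l_0}\pi_l(\vartheta)V_n^l ,
\end{equation}
where the $\pi_l$ are smooth scalar functions. The coefficients of $V_n^l$ are bounded in $L^2$ uniformly in the lag, and they are strictly stationary and ergodic in $n$.

Let $\hat V^l$ be the average of $V_0^l,\dots,V^l_{N-1}$ after the truncation that defines $z_n$. The mean ergodic theorem at each lag and dominated convergence over lags give $\E\|\hat V^l-\E V_0^l\|_w^2\to0$. Hence $\hat g$ and its derivative converge in probability to $g$ and its derivative, uniformly on $\mathcal K$. By Theorem~\ref{ident}, the continuous function $\|g\|_w$ vanishes on $\mathcal K$ only at $\theta$. Therefore $\hat\theta\cp\theta$.

\step{4: asymptotic normality}
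At lag $h$ the truncation removes an initial run of at most $h$ values of $n$. By Lemma~\ref{bound},
\[
\E\Big\|N^{1/2}\hat g(\theta)-N^{-1/2}\sum_{n=0}^{N-1}Z_n\Big\|_w^2\le K\sum_hw_h\min(1,h/N)\to0,
\]
and $N^{1/2}\|\hat g(\theta)\|_w=O_{\mathbb P}(1)$. With probability tending to one, $\hat\theta$ lies in a ball around $\theta$ inside $\mathcal K$, and
\[
0=\hat J^*\hat g(\hat\theta)=\hat J^*\{\hat g(\theta)+\check J(\hat\theta-\theta)\}.
\]
Here $\hat J$ is the derivative of $\hat g$ at $\hat\theta$, and $\check J$ is its average on the segment from $\theta$ to $\hat\theta$. Both converge in probability to $J$, and $J^*J$ is invertible. This gives the stated expansion. The coefficients of each $J_i$ are bounded and $\sum_hw_h<\infty$, so Lemma~\ref{limit} applies to $\xi_n$.\qed

\subsection{Proof of Theorem \ref{variance}}
For a sequence $x=(x_n)$ in $\mathbb H$ or $\mathbb R^q$, define a seminorm by
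\[
\langle x\rangle^2=\frac1{Bm}\sum_{b=1}^B\Big\|\sum_{n=(b-1)m}^{bm-1}x_n\Big\|^2 .
\]
Lemma~\ref{bound} gives $\langle Z\rangle=O_{\mathbb P}(1)$ and
\[
\E\langle Z-z(\theta)\rangle^2\le K\sum_hw_h\min\{1,h/(Bm)\}\to0 .
\]
The truncated sequences $V^l$ in \eqref{poly} have seminorm $O_{\mathbb P}(m^{1/2})$ by the triangle inequality. Since $\pi_l(\hat\theta)-\pi_l(\theta)=O_{\mathbb P}(N^{-1/2})$, we get $\langle z(\hat\theta)-z(\theta)\rangle=O_{\mathbb P}\{(m/N)^{1/2}\}=o_{\mathbb P}(1)$.

Also $(\hat J^*\hat J)^{-1}\hat J^*\cp(J^*J)^{-1}J^*$ in operator norm. Hence $\langle\hat\xi-\xi\rangle=o_{\mathbb P}(1)$. By the Cauchy--Schwarz inequality, replacing $\hat\xi$ by $\xi$ changes $\hat\Xi$ by $o_{\mathbb P}(1)$. Lemma~\ref{limit} gives $\hat\Xi\cp\Xi$. The limit of the Wald statistic follows from Theorem~\ref{clt} and Slutsky's lemma.\qed

\subsection{Proof of Theorem \ref{eff}}
\step{1: the estimated weights}
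For random $X^N\in\W$, write $X^N\Rightarrow X$ if there are deterministic $b_{N,k}\ge0$ such that
\[
\sum_kb_{N,k}\to0,\qquad \mathbb P\Big(\max_t\|X_k^N(t)-X_k(t)\|\le b_{N,k}\text{ for all }k\Big)\to1 .
\]
This convergence is preserved by sums, transposition and $X\mapsto X^\circ$. It is preserved by products, as one sees by convolving the bounding sequences. If $X$ is invertible in $\W$, it is preserved by inversion: apply the same convolution bounds to
\[
(X^N)^{-1}-X^{-1}=\sum_{j\ge1}\{X^{-1}(X-X^N)\}^jX^{-1}.
\]

The matrix $A_{\hat\theta}$ and its derivatives converge in this sense, since they have finitely many coefficients. By \eqref{short}, each sample autocovariance of $u$ at a lag $h\le H$ is within $O(N^{-1/2})$ of its mean in $L^2$, uniformly in $h$. Its bias is $O(H/N)$. Replacing $u$ by $u(\hat\theta)$ adds $O_{\mathbb P}(N^{-1/2})$ uniformly in $h$, by the Cauchy--Schwarz inequality. Thus
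\[
\max_{0\le h\le H}\|\hat F_h-F_h\|=O_{\mathbb P}\{(H/N)^{1/2}\}.
\]
Take $b_{N,k}=H^{-1}(H^3/N)^{1/4}$ for $|k|\le H$ and $b_{N,k}=\|F_k\|$ otherwise. This shows that $\hat F\Rightarrow F$. Consequently $\hat Q_i\Rightarrow Q_i$ and $\hat\I\cp\I$.

\step{2: linear expansion}
Suppose that the coefficients of random matrices $U^N$ are bounded in $L^1$, uniformly in $N$ and the lag. Then
\begin{equation}\label{plug}
\tau\{(\hat Q_i-Q_i)U^N\}=o_{\mathbb P}(1).
\end{equation}
Indeed, let $b_{N,k}$ now be the bounds for $\hat Q_i$. With probability tending to one, the left side has modulus at most $s\sum_kb_{N,k}\max_t\|U^N_{-k}(t)\|$, and the expectation of this sum tends to zero.

Apply \eqref{plug} to $U^N=\hat V^l$. With the ergodic theorem, this gives $\tau(\hat Q_i\hat V^l)\cp\tau(Q_i\E V_0^l)$. By \eqref{poly},
\[
\tau[\hat Q_i\{\hat g(\hat\theta)-\hat g(\theta)\}]=\sum_j\I_{ij}(\hat\theta_j-\theta_j)+o_{\mathbb P}(N^{-1/2}).
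\]
Next apply \eqref{plug} to $U^N=N^{1/2}\hat g(\theta)$, as Lemma~\ref{bound} permits. Removing the truncation from $N^{1/2}\tau\{Q_i\hat g(\theta)\}$ costs at most $K\sum_h\max_t\|(Q_i)_h(t)\|\min(1,h/N)^{1/2}=o(1)$ in $L^2$. We obtain
\begin{equation}\label{lin}
N^{1/2}(\tilde\theta-\theta)=-\I^{-1}S_N+o_{\mathbb P}(1),\qquad S_{N,i}=N^{-1/2}\sum_{n=0}^{N-1}\tau(Q_iZ_n).
\end{equation}
Lemma~\ref{limit} now gives asymptotic normality.

Since $Q_i=Q_i^\circ$, we have $\tau(Q_iZ_n)=\tau\{Q_iP_n(\theta)\}$. Hence
\[
N^{1/2}S_{N,i}=\sum_{t=1}^{Ns}\Big\{u_t^\top Q_i(t,t)u_t+2\sum_{h\ge1}u_t^\top Q_i(t,t-h)u_{t-h}\Big\},
\]
and this sum is centered. By \eqref{short}, the terms with $t-h\le0$ contribute $o(N^{1/2})$ in $L^2$ after centering. So in \eqref{lin} we may replace $S_{N,i}$ by
\[
S_{N,i}'=N^{-1/2}\sum_{t,t'=1}^{Ns}\big\{u_t^\top Q_i(t,t')u_{t'}-\E u_t^\top Q_i(t,t')u_{t'}\big\}.
\]

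\step{3: finite sections}
Let $X^{[N]}$ be the restriction of $X\in\W$ to the dates $1,\dots,Ns$. Everything in this step also holds for the dates $1-p,\dots,Ns$. The operator norm of $X^{[N]}$ is at most $|X|_1$, and its Euclidean norm is at most $KN^{1/2}|X|_1$. Moreover
\[
\|X^{[N]}X'^{[N]}-(XX')^{[N]}\|=o(N^{1/2}).
\]
For banded matrices the left side is bounded, and the general case follows by approximation in $|\cdot|_1$. So $N^{-1}$ times the trace of a product of sections converges to $\tau$ of the product.

The matrix $\Gamma$ is positive and invertible in $\W$, so $(\Gamma^{[N]})^{-1}$ has bounded operator norm. Applying the last display to $\Gamma$ and $\Gamma^{-1}$ gives $\|(\Gamma^{[N]})^{-1}-(\Gamma^{-1})^{[N]}\|=o(N^{1/2})$. The convergence of traces therefore extends to products that contain $(\Gamma^{[N]})^{-1}$.

\step{4: local asymptotic normality}
From now on $u$ is Gaussian; the calculation in this step is classical \citep{Dav73}. Under $\mathbb P_{N,x,E}$ the covariance matrix of $Y$ is $\Gamma+N^{-1/2}\dot\Gamma+O(N^{-1})$ in $\W$, where
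\[
\dot\Gamma=A^{-1}DA^{-\top},\qquad D=E-\sum_ix_i(C_iF+FC_i^\top),\qquad D^\circ=-Jx .
\]
Let $\mathbf Y$ be the vector of observations, and let $\Gamma_N$ and $\dot\Gamma_N$ be the sections on the observed dates. Under $\mathbb P_{N,0,0}$, the vector $\zeta=\Gamma_N^{-1/2}\mathbf Y$ is standard normal. Under $\mathbb P_{N,x,E}$ it has variance $I+U$, where $U=U_0+O(N^{-1})$ in operator norm and $U_0=N^{-1/2}\Gamma_N^{-1/2}\dot\Gamma_N\Gamma_N^{-1/2}$.

The log-likelihood ratio is $-\frac12\log\det(I+U)+\frac12\zeta^\top\{I-(I+U)^{-1}\}\zeta$. The matrix $U$ has dimension $O(N)$ and operator norm $O(N^{-1/2})$. A second-order expansion under $\mathbb P_{N,0,0}$, together with Step 3, gives
\[
\log\frac{d\mathbb P_{N,x,E}}{d\mathbb P_{N,0,0}}=\Delta_N-\frac{\sigma^2}2+o_{\mathbb P}(1),\qquad
\Delta_N=\tfrac12(\zeta^\top U_0\zeta-\tr U_0),\qquad \sigma^2=\tfrac12\tau(F^{-1}DF^{-1}D).
\]

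\step{5: conclusion}
The variables $u_1,\dots,u_{Ns}$ are linear functions of $\mathbf Y$. So $S'_{N,i}$ and $\Delta_N$ are centered quadratic forms in $\zeta$, with matrices of operator norm $O(N^{-1/2})$. The covariance formula for Gaussian quadratic forms and Step 3 give $\var\Delta_N\to\sigma^2$ and
\begin{align*}
\cov(S'_{N,i},S'_{N,j})&\to2\tau(Q_iFQ_jF)=\I_{ij},\\
\cov(S'_{N,i},\Delta_N)&=N^{-1}\tr(Q_i^{[N]}D^{[N]})\to\tau(Q_iD)=\tau(Q_iD^\circ)=-(\I x)_i .
\end{align*}
Diagonalizing any linear combination of these forms and applying Lyapunov's theorem shows that they are jointly asymptotically normal. By Le Cam's third lemma and \eqref{lin}, $N^{1/2}(\tilde\theta-\theta)\cd N_q(x,\I^{-1})$ under $\mathbb P_{N,x,E}$. This is (i).

For (ii), take $E=\sum_ix_i\overline{(C_iF+FC_i^\top)}$. Then $D=-Jx$, the variable $\Delta_N$ is linear in $x$, and $\sigma^2=x^\top\I x$. This $q$-dimensional submodel is locally asymptotically normal with nonsingular information $\I$. In such a model, the local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW96} gives the inequality in (ii), with the supremum taken over finite sets of values of $x$. This implies (ii).\qed

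\subsection{Proof of Theorem \ref{price}}
Here $F$ is block diagonal with constant block $\Sigma_u=\var u_t$. Put $G_i=F^{-1/2}C_iF^{1/2}$, so that
\[
\I_{ij}=\tfrac12\tau\{(G_i+G_i^\top)^\circ(G_j+G_j^\top)^\circ\}.
\]
If $\theta_i$ is a scale parameter, then $C_i$ has only the lag-zero coefficient $-M(t)^{-1}\partial M(t)/\partial\theta_i$. If $\theta_i$ is a coordinate of $\beta(\nu)$, then $G_i$ has coefficients only at positive lags and only in the rows of season $\nu$. This proves that $\I$ is block diagonal. For two coordinates of $\beta$ it also gives
\begin{equation}\label{gram}
\I_{ij}=\tau(G_i^\circ G_j^{\circ\top})=\tau(G_iG_j^\top)-\tau(\overline G_i\overline G_j^\top).
\end{equation}

The first term on the right equals
\[
\sum_{\nu=1}^s\E\Big\{\Big(\frac{\partial A_\theta}{\partial\theta_i}Y\Big)_\nu^\top\Sigma_u^{-1}\Big(\frac{\partial A_\theta}{\partial\theta_j}Y\Big)_\nu\Big\}.
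\]
Since $M(\nu)\Sigma_uM(\nu)^\top=\Sigma_\epsilon(\nu)$, this is the $(i,j)$ entry of $\Theta_S^{-1}$. The subtracted term is a Gram matrix, so $\I_\beta\le\Theta_S^{-1}$. If $i$ and $j$ belong to the same season $\nu$, then $(\overline G_i)_k(t)=(G_i)_k(\nu)/s$ for all $t$, and likewise for $j$. The subtracted term is then $s\cdot s^{-2}\tau(G_iG_j^\top)$, which gives the factor $1-1/s$.

Finally, let $\Delta=I-\Theta_S^{1/2}\I_\beta\Theta_S^{1/2}$. Its eigenvalues lie in $[0,1-\varrho]$ and its diagonal blocks equal $I/s$. Since $1/(1-y)\le1+y/\varrho$ on that interval, $(I-\Delta)^{-1}\le I+\Delta/\varrho$. On the other hand, a diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. So the diagonal blocks of $(I-\Delta)^{-1}$ lie between $(1-1/s)^{-1}I$ and $\{1+1/(s\varrho)\}I$. By Theorem~\ref{eff}, $V(\nu)$ is the $\nu$th diagonal block of $\Theta_S^{1/2}(I-\Delta)^{-1}\Theta_S^{1/2}$, and the bounds follow.\qed

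\end{document}
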